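# The Price of Noise and of Consistency in Learning by Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Itai and Kushilevitz considered classes that are learnable, under a known distribution, from $\ell$ distance queries with accuracy $\varepsilon/2$ and precision $\varepsilon/4$. They proved that such a class can be learned to accuracy $\varepsilon$, with confidence $1-\delta$, from $O(\ell\varepsilon^{-2}\log(\ell/\delta))$ random one-bit error reports. We find the best possible form of this bound. For $\varepsilon\le 1/250$, $\delta\le 1/2$ and $\ell\ge 8\log_2(4/\varepsilon)$, the worst case is

$$\Theta\left(\frac{\ell}{\varepsilon^2}\,\log\frac{\min\{\ell,1/\varepsilon\}}{\delta}\right).$$

The lower bound holds even if the student needs only constant accuracy and may prescribe any one-bit function of each labeled example.

We also determine the query cost of consistent students under a known distribution, up to a constant factor in the exponent. Let $\eta\le\gamma\le 1/25$, $\varepsilon\le 1/10$ and $\ell\ge\gamma^{-2}$. Over the classes learnable from $\ell$ queries with accuracy $\varepsilon$ and precision $\gamma$, a consistent student with accuracy $2\varepsilon+2\eta$ and precision $\eta$ needs $\ell^{\Theta(1+\eta/\gamma^2)}$ queries in the worst case.

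## 1 Introduction

In *learning by distances* (LBD) [2], a student proposes hypotheses and is told approximately how far each one is from the target. When the distance is a probability of error, these replies usually have to be estimated from individual trials.

Think of an engineer who is tuning a mail filter. She knows the distribution of the traffic, but cannot read the messages or see how their recipients would classify them. Each trial tells her only whether the current filter made a mistake. She has a procedure that finds a good filter after $\ell$ measurements of the error rate, each correct to within $\gamma$. How many trials does she need?

This is the *Interactive PAC* model of [2], and Theorem 7 of that paper gives the bound $O(\ell\gamma^{-2}\log(\ell/\delta))$. Its logarithm comes from a union bound over the $\ell$ measurements. Distance queries are now also known as correlational statistical queries [4]. The same logarithm appears in the later simulations of statistical queries by one-bit samples [8] and by locally private reports [11].

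Our main result determines how much of this logarithm is needed when the distribution is known. The term $\log\ell$ can always be replaced by $\log\min\{\ell,1/\gamma\}$. At fixed precision and confidence, noise therefore costs only a constant factor. For small $\gamma$ and $\ell\ge 8\log_2(1/\gamma)$, we construct a class on which no method does better by more than a constant factor. This includes methods that ignore the given student and extract arbitrary bits from the examples. Both bounds carry over to locally private protocols that use each example once. We know of no earlier removal of the $\log \ell$ term, and no earlier matching lower bound, for this simulation problem.

Whether noise costs a logarithmic factor is a classical question for decision trees [6]. The closest precedent for our answer is adaptive sparse recovery, where the cost involves the logarithm of the sparsity [5, 12]. We borrow from Castro [5] the comparison of a support with a slightly larger one. His argument does not apply directly, because a learner can cheaply test a candidate concept and can therefore afford a long list of candidates. We handle lists by an argument about intersecting families. Our bound on the information in one round is in the spirit of the chi-square method of [1]. The upper bound combines the $L^2$ potential of Feldman [7], lazy updates as in [9], and sequential testing.

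Our second result concerns *consistent* students, which propose only concepts that agree with all the replies so far. In [2] it is shown that finding such a concept may be NP-hard. Szörényi [13] proved that, under a fixed distribution, polynomial learnability implies that all consistent students use polynomially many queries, at a suitable inverse polynomial precision. We determine the tradeoff between precision and queries. Suppose that $\ell\ge\gamma^{-2}$ queries of small precision $\gamma$ achieve a small accuracy $\varepsilon$. With precision $\eta\le\gamma$, and with the accuracy relaxed to $2\varepsilon+2\eta$, consistent students need $\ell^{\Theta(1+\eta/\gamma^2)}$ queries in the worst case. In particular, with an equally precise teacher the cost is $\ell^{\Theta(1/\gamma)}$. The case $\eta=O(\gamma^2)$ is close to the known arguments about nearly orthogonal families [3, 8, 13]. The new part is the remaining range and the matching example.

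Section 2 contains the definitions. Section 3 treats consistent students, and introduces a simple version of our construction. Section 4 proves the main result.

## 2 Preliminaries

Fix a probability space $(\mathcal Y,P)$. We regard concepts and hypotheses as measurable functions into $\{-1,1\}$. Inner products and norms without a subscript are those of $L^2(P)$, so that

$$d_P(a,b)=P(a\ne b)=\frac{1-\langle a,b\rangle}{2}=\frac{\|a-b\|^2}{4}.$$

All students know $P$ and the concept class $\mathcal C$.

**Definition 1:** *A teacher with target $t\in\mathcal C$,* accuracy *$\varepsilon$ and* precision *$\gamma$ answers a query $h$ by SUCCESS if $d_P(h,t)\le\varepsilon$. Otherwise it answers by any $r\ge0$ with $|r-d_P(h,t)|\le\gamma$. The class is $(\varepsilon,\gamma)$-learnable in $\ell$ queries if some deterministic student obtains SUCCESS within $\ell$ queries from every such teacher.*

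A student is *proper* if all its queries belong to $\mathcal C$. A proper student working with precision $\eta$ is *consistent* if its queries $c_i$ and the replies $r_i$ satisfy $|d_P(c_i,c_j)-r_i|\le\eta$ whenever $i<j$.

**Definition 2:** *In each round of a* protocol, *the student chooses a randomized map from $\mathcal Y\times\{-1,1\}$ to a finite set. It sees the value of this map on $(\omega,t(\omega))$, for a fresh $\omega$ drawn from $P$. After at most $n$ rounds it outputs a hypothesis. The student may be adaptive and randomized. The protocol is*

- one-bit *if every map has at most two values;*
- Interactive PAC *if every map reports whether $h(\omega)\ne t(\omega)$, for some query $h$;*
- $\rho$-private *if, for every map, changing its input changes the probability of each value by a factor of at most $e^\rho$.*

Throughout, $0<\rho\le1$. In [2] the Interactive PAC queries belong to $\mathcal C$. Our upper bound preserves properness, and our lower bound does not require it of the protocol.

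We shall use Hoeffding's inequality [10]: the average of $n$ independent variables in $[-1,1]$ deviates from its expectation by more than $a$ with probability at most $2e^{-na^2/2}$.

Our examples are built from independent *base variables*. Let $F$ be a function of them with values in $[-1,1]$. Its *rounding* $[F]$ is defined by adding to the space a new independent variable $u$, uniform on $[-1,1]$. We set $[F]=1$ if $u\le F$, and $[F]=-1$ otherwise. Every rounding uses its own $u$.

**Lemma 1:** *The rounding errors $[F]-F$ have norm at most $1$. They are orthogonal to one another and to every square-integrable function of the base variables.*

**Proof:** Given all variables other than its own $u$, the error has mean $0$ and variance $1-F^2$. $\square$

## 3 The Complexity of a Consistent Student

We first show that a short learning process brings many concepts closer to a common point of $L^2(P)$.

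**Lemma 2:** *Let $\mathcal C$ be $(\varepsilon,\gamma)$-learnable in $\ell$ queries. Let $B\subseteq\mathcal C$ be finite, with pairwise distances greater than $2\varepsilon$, and let $g\in L^2(P)$. There are $B'\subseteq B$ and $g'\in L^2(P)$ such that $|B|+1\le2\ell(|B'|+1)$ and*

$$\|c-g'\|^2\le\|c-g\|^2-4\gamma^2\qquad\text{for all }c\in B'.$$

**Proof:** Run the student for $\ell$ queries, answering each $h$ by $\max\{0,(1-\langle h,g\rangle)/2\}$. (On histories that no teacher could produce, let the student act arbitrarily.) At most $\ell$ members of $B$ are within $\varepsilon$ of a query. For every other $c\in B$, some reply must be illegal, since otherwise the student would fail on $c$. Thus $|\langle h,c-g\rangle|>2\gamma$ for one of the queries $h$.

Hence there are a query $h$, a sign $\zeta$, and a set $B'$ of at least $(|B|-\ell)/(2\ell)$ concepts that satisfy $\zeta\langle h,c-g\rangle>2\gamma$. Take $g'=g+2\gamma\zeta h$ and expand the square. $\square$

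**Theorem 1:** *Let $0<\gamma\le1$ and $0\le\eta\le1$, and let $\mathcal C$ be $(\varepsilon,\gamma)$-learnable in $\ell$ queries in the metric $d_P$. Every consistent student with precision $\eta$ and accuracy $2\varepsilon+2\eta$ succeeds within*

$$27\gamma^{-4}(2\ell)^{k}\ \text{ queries},\qquad\text{where } k=\left\lceil \frac{2\eta}{\gamma^2}+\frac12\right\rceil .$$

**Proof:** Let $c_1,\dots,c_N$ be unsuccessful queries, with replies $r_i\in[0,1+\eta]$. For $i<j$,

$$d_P(c_i,c_j)\ge r_i-\eta\ge d_P(c_i,t)-2\eta>2\varepsilon .$$

Divide $[0,1+\eta]$ into at most $9/\gamma^2$ intervals of length at most $\gamma^2/4$. Let $B$ consist of the queries whose replies lie in the most popular interval, so that $N\le9|B|/\gamma^2$. We may assume $|B|\ge2$. By consistency, the distances within $B$ lie in an interval $[D,D+w]$, where $0\le D\le1$ and $w=2\eta+\gamma^2/4$.

For a nonempty $S\subseteq B$ with centroid $\bar c$, and for any $g$,

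$$\frac1{|S|}\sum_{c\in S}\|c-g\|^2=\|\bar c-g\|^2+\frac1{2|S|^2}\sum_{c,c'\in S}\|c-c'\|^2\ge\|\bar c-g\|^2+2D\Big(1-\frac1{|S|}\Big).\tag{1}$$

Let $g_0$ be the centroid of $B$. Taking $S=B$ in (1), with $g$ a member of $B$, shows that $\|c-g_0\|^2\le2D+4w$ for all $c\in B$.

Starting from $(B,g_0)$, apply Lemma 2 a total of $k$ times to obtain $(B_k,g_k)$. Every $c\in B_k$ satisfies

$$\|c-g_k\|^2\le 2D+4w-4k\gamma^2\le2D-\gamma^2 .$$

By (1), $|B_k|\le2/\gamma^2$. Therefore $|B|+1\le3\gamma^{-2}(2\ell)^k$, and $N+1\le27\gamma^{-4}(2\ell)^k$. $\square$

The bound is linear in $\ell$ when $\eta\le\gamma^2/4$. The next example shows that its exponent must grow in proportion to $\eta/\gamma^2$.

**Theorem 2:** *Let $0<\gamma\le1/25$, $0\le\eta\le\gamma$, $k=\lfloor\eta/(7\gamma^2)\rfloor$ and $\ell\ge k+2$. There are $P$ and a finite class $\mathcal C$ such that, for every accuracy smaller than $2/5$:*

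1. *A proper student with precision $\gamma$ succeeds within $\ell$ queries.*
2. *Every consistent student with precision $\eta$ needs at least $\binom{\ell-2}{k}$ queries against some teacher.*

**Proof:** Let $x_1,\dots,x_{\ell-1}$ be independent uniform signs, and put $\alpha=5\gamma$. For each set $A$ of $k+1$ indices let $t_A=[\alpha\sum_{j\in A}x_j]$. This is defined, since $(k+1)\alpha\le5/7+1/5<1$. The class consists of all the $x_j$ and all the $t_A$. By Lemma 1, for $A\ne A'$,

$$d_P(x_j,t_A)=\frac12-\frac\alpha2\,\mathbf 1_{j\in A},\qquad d_P(t_A,t_{A'})=\frac12-\frac{\alpha^2}2|A\cap A'|\in\Big[\frac12-2\eta,\frac12\Big].$$

Distinct concepts are at distance at least $2/5$, so SUCCESS requires the target itself.

For part 1, query every $x_j$. If none succeeds, the target is some $t_A$. The replies determine $A$ because $\alpha/2>2\gamma$, and one more query suffices.

For part 2, answer $1/2-\eta$ to every query $t_A$. Answer $(1-\alpha)/2$ to the first query of the form $x_j$. Since $\alpha/2>\eta$, no $x_i$ is consistent after that reply. (If there is no such query, take $j=1$.) There are $\binom{\ell-2}{k}$ sets $A$ containing $j$. As long as one of their concepts has not been queried, all the replies are legal for it. $\square$

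**Corollary 1:** *Let $0\le\eta\le\gamma\le1/25$, $\varepsilon\le1/10$ and $\ell\ge\gamma^{-2}$. Over all $P$ and all classes that are $(\varepsilon,\gamma)$-learnable in $\ell$ queries, the worst-case cost of consistent learning with precision $\eta$ and accuracy $2\varepsilon+2\eta$ is $\ell^{\Theta(1+\eta/\gamma^2)}$. This holds both for the best consistent student and for the worst one.*

**Proof:** The upper bound is Theorem 1. If $k\ge1$ in Theorem 2, then $k\le\sqrt\ell/7$, and so $\binom{\ell-2}k\ge\ell^{k/2}$. If $k=0$, use the class of $\ell$ independent signs, on which a proper student needs $\ell$ queries. $\square$

## 4 The Cost of Interactive PAC Learning

Throughout this section $0<\gamma,\delta\le1/2$, all implied constants are absolute, and

$$N(\ell,\gamma,\delta)=\frac{\ell}{\gamma^2}\,\ln\frac{\min\{\ell,1/\gamma\}}{\delta}.$$

### 4.1 A Shorter Simulation

Our simulator keeps a function $g$ from which it predicts the replies. Each correction of a bad prediction brings $g$ closer to the target, so there are only $O(\gamma^{-2})$ corrections. The main union bound is taken over these.

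**Theorem 3:** *If $\mathcal C$ is $(\varepsilon,\gamma)$-learnable in $\ell$ queries under a known $P$, then an Interactive PAC protocol learns it to accuracy $\varepsilon+2\gamma$, with probability at least $1-\delta$, in $O(N(\ell,\gamma,\delta))$ rounds. The protocol uses only queries of the given student. A $\rho$-private protocol achieves the same in $O(\rho^{-2}N(\ell,\gamma,\delta))$ rounds.*

**Proof:** It suffices to estimate $d_P(h,t)$ to within $\gamma$ for each of $\ell$ adaptive queries. If an estimate is at most $\varepsilon+\gamma$, we output $h$. Otherwise $d_P(h,t)>\varepsilon$, and the estimate is a legal reply, which we pass to the student. An output is then made within $\ell$ queries.

One round with query $h$ gives a sign of mean $\langle h,t\rangle$, and we need this mean to within $2\gamma$. If $\ell<\gamma^{-4}$, then $\ln\ell\le4\ln\min\{\ell,1/\gamma\}$, and a union bound over all queries suffices, as in [2]. Assume from now on that $\ell\ge\gamma^{-4}$.

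Let $M=\lceil\log_2\ell\rceil$ and $\beta=c_0\delta\gamma^2$, where $c_0$ is a small constant. For $1\le k\le M$ put

$$\theta_k=\gamma\Big(1+\frac1{2k}\Big),\qquad a_k=\frac{\gamma}{4k(k+1)},\qquad n_k=\Big\lceil\frac2{a_k^2}\ln\frac{2^{k+1}}\beta\Big\rceil .$$

Then $\theta_k+a_k<2\gamma$ and $n_k=O(k^5n_1)$. For $k\ge2$ we also have $\theta_{k-1}-\theta_k\ge a_{k-1}+a_k$.

Start with $g=0$. Given a query $h$, write $e=\langle h,t-g\rangle$ and proceed as follows.

- For $k=1,\dots,M$, use $n_k$ fresh rounds to obtain an empirical estimate $e_k$ of $e$. As soon as $|e_k|\le\theta_k$, stop and report $\langle h,g\rangle$.
- If no stage stops, *update* $g$ to $g+e_Mh$, and report the new value of $\langle h,g\rangle$.

Call $e_k$ *wrong* if $|e_k-e|>a_k$. Given the past, this has probability at most $\beta2^{-k}$.

Except with probability $\beta$, no estimate of stage $M$ is wrong. In that case the value reported after an update is accurate. Moreover, each update decreases $\|t-g\|^2$ by

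$$2e_Me-e_M^2\ge|e_M|\,(|e_M|-2a_M)\ge3\gamma^2/4 .$$

Since $\|t\|^2=1$, there are at most $U=\lfloor4/(3\gamma^2)\rfloor$ updates.

A report made without an update is inaccurate only if $|e|>2\gamma$. Consider the first $U+1$ queries with $|e|>2\gamma$. Except with probability $(U+1)\beta$, none of them has a wrong estimate, so each causes an update. There are then at most $U$ such queries in all, and every report is accurate.

It remains to count the rounds. Queries that stop at stage 1 cost at most $\ell n_1$ in total. Updates cost $O(UM^6n_1)=O(\ell n_1)$, because $U\le2\sqrt\ell$.

If a query stops at a stage $k\ge2$, then $|e_{k-1}|>\theta_{k-1}$ and $|e_k|\le\theta_k$. One of these two estimates is therefore wrong, and this has probability at most $3\beta2^{-k}$. The expected total cost of such queries is

$$\ell\sum_{k\ge2} 3\beta2^{-k}\cdot O(k^6n_1)=O(\beta\ell n_1).$$

By Markov's inequality, this cost exceeds $\ell n_1$ with probability $O(\beta)$.

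For small $c_0$ all the exceptional probabilities add up to at most $\delta$. We may thus cut the protocol off after $O(\ell n_1)=O(N(\ell,\gamma,\delta))$ rounds.

For the private version, flip each reported sign with probability $1/(1+e^\rho)$. Rescaling gives an unbiased estimate of magnitude $O(1/\rho)$, so all sample sizes grow by a factor $O(\rho^{-2})$. $\square$

Note that $g$ is a linear combination of earlier queries. The simulator therefore needs to know only the distances between the student's queries.

### 4.2 A Hard Class

The rest of the paper proves that Theorem 3 is optimal.

**Theorem 4:** *Let $\gamma\le1/1000$ and $\ell\ge8\log_2(1/\gamma)$. There are $P$ and a countable class $\mathcal C$ such that:*

1. *A proper student $(2\gamma,\gamma)$-learns $\mathcal C$ in $\ell$ queries.*
2. *For every $\delta\le1/2$, a one-bit protocol that learns $\mathcal C$ to accuracy $1/10$ with probability at least $1-\delta$ has $\Omega(N(\ell,\gamma,\delta))$ rounds.*
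3. *A $\rho$-private protocol with the same guarantee has $\Omega(\rho^{-2}N(\ell,\gamma,\delta))$ rounds.*

Put

$$\alpha=6\gamma,\quad\kappa=1-2\gamma,\quad s=\lceil3\log_2(1/\gamma)\rceil,\quad m=\ell-s-1,\quad K=\big\lfloor\min\{m,1/\gamma\}^{1/3}\big\rfloor .$$

The assumptions imply $m\ge\ell/2$, $3\le K\le m/2$, $s\ge30$ and $\alpha(K+s)\le1/2$.

The base variables are independent uniform signs $x_j$, for $1\le j\le m$, and $y_{A,i}$, for $K$-element sets $A\subseteq\{1,\dots,m\}$ and $1\le i\le s$. For an index set $A$ of any size, let $f_A=\alpha\sum_{j\in A}x_j$. For $|A|=K$ and $b\in\{-1,1\}^s$ define

$$F_{A,b}=f_A+\alpha\sum_{i=1}^sb_i\,y_{A,i},\qquad t_{A,b}=[F_{A,b}],\qquad v_{A,i}=\big[f_A+\tfrac12y_{A,i}\big].$$

Finally, add independent signs $\xi_1,\xi_2,\dots$, each equal to $-1$ with probability $\gamma$. The class $\mathcal C$ consists of all the functions $x_j$, $v_{A,i}$ and $t_{A,b}\,\xi_\nu$.

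The set $A$ serves as an address at which the string $b$ is written. The string makes it expensive to test a guessed address. The signs $\xi_\nu$ prevent a single report from ruling out a pair $(A,b)$.

**Proof of part 1:** A numerical reply determines the correlation of the query with the target to within $2\gamma$. Note that $\kappa\alpha>4\gamma$.

First query $x_1,\dots,x_m$. If none succeeds, the target has an address $A$. Its correlation with $x_j$ is at least $\kappa\alpha$ for $j\in A$, and is $0$ otherwise. The replies therefore determine $A$.

Next query $v_{A,1},\dots,v_{A,s}$. If none succeeds, the target is some $t_{A,b}\xi_\nu$. Its correlation with $v_{A,i}$ is $\kappa(K\alpha^2+\alpha b_i/2)$, so the replies determine $b$. The last query is $t_{A,b}\xi_1$, which is within $2\gamma$ of the target. $\square$

### 4.3 The Lower Bound

Fix an $n$-round protocol with the guarantee stated in Theorem 4. Put $W=n$ in the one-bit case, and $W=\rho^2n$ in the private case. We have to prove that $W=\Omega(N(\ell,\gamma,\delta))$.

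We shall also run the protocol on inputs that are not concepts. A *source* is a measurable function $f:\mathcal Y\to[-1,1]$. It labels $\omega$ by a random sign of mean $f(\omega)$. A *transcript* consists of the student's random string and the values it sees. We write $\Pr_f$ for its distribution under the source $f$.

Distinct functions $t_{A,b}$ have correlation at most $1/4$, and hence distance at least $3/8$. Say that a transcript *names* $(A,b)$ if its output is within $1/8$ of $t_{A,b}$. A transcript names at most one pair.

**Lemma 3:** *Under the source $\kappa t_{A,b}$, the pair $(A,b)$ is named with probability at least $1-\delta$.*

**Proof:** This is true under each target $t_{A,b}\xi_\nu$, since $1/10+\gamma\le1/8$. The functions $t_{A,b}(\xi_\nu-\kappa)$ are bounded and pairwise orthogonal. Hence $t_{A,b}\xi_\nu$ converges weakly to $\kappa t_{A,b}$ as $\nu\to\infty$.

Fix the random string. There are then finitely many transcripts, and the probability of each is a product of continuous affine functionals of the source. These probabilities converge. Dominated convergence over the random string completes the proof. $\square$

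We now measure how much attention a transcript pays to each direction in $L^2(P)$. In a given round, write the probability of the value $a$ on input $(\omega,\lambda)$ as $p_a(\omega)+\lambda q_a(\omega)$. Then $|q_a|\le\min\{p_a,1/2\}$. Let $\pi_a$ be the mean of $p_a$, and discard values with $\pi_a=0$. Under a source $f$, the value $a$ has probability $\pi_a+\langle q_a,f\rangle$. For every bounded $\varphi$,

$$|\langle q_a,\varphi\rangle|\le\pi_a\|\varphi\|_\infty.\tag{2}$$

For each transcript, and for sources $f,g$ with $\|g\|_\infty<1$, define

$$\mathcal E(\varphi)=\sum_{\text{rounds}}\sum_a\frac{\langle q_a,\varphi\rangle^2}{\pi_a},\qquad \chi(f,g)=\sum_{\text{rounds}}\sum_a\frac{\langle q_a,f-g\rangle^2}{\pi_a+\langle q_a,g\rangle}.$$

Thus $\mathcal E$ is a nonnegative quadratic form.

In a one-bit round $q_a^2\le p_a/2$, so $\sum_a\|q_a\|^2/\pi_a\le1$. In a private round $|q_a|\le(e^\rho-1)\pi_a/2\le\rho\pi_a$, so the same sum is at most $\rho^2$.

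Let $w_{A,b}=t_{A,b}-F_{A,b}$. By Lemma 1, the functions $x_j$, $y_{A,i}$ and $w_{A,b}$ are pairwise orthogonal and have norm at most $1$. Bessel's inequality gives, for every transcript,

$$\sum_j\mathcal E(x_j)+\sum_AZ_A\le W,\qquad\text{where } Z_A=\sum_i\mathcal E(y_{A,i})+\sum_b\mathcal E(w_{A,b}).\tag{3}$$

The next lemma is a standard change of measure.

**Lemma 4:** *If $\chi(f,g)\le V$ for every transcript in an event $E$, then $\Pr_g(E)\ge e^{-V}\Pr_f(E)^2$.*

**Proof:** Let $R$ be the likelihood ratio of $\Pr_f$ to $\Pr_g$. It is a product with one factor per round. Under $f$, the conditional mean of the $i$-th factor is $1+\chi_i$, where $\chi_i$ is the contribution of round $i$ to $\chi(f,g)$. Hence $R/\prod_i(1+\chi_i)$ has mean $1$ under $f$, and so $\mathbb E_f[\mathbf 1_ER]\le e^V$. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_f(E)^2=\mathbb E_g[\mathbf 1_ER]^2\le\Pr\nolimits_g(E)\,\mathbb E_g[\mathbf 1_ER^2]=\Pr\nolimits_g(E)\,\mathbb E_f[\mathbf 1_ER].\qquad\square$$

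If $\|g\|_\infty\le1/2$, then (2) gives $\chi(f,g)\le2\mathcal E(f-g)$. The sources of Lemma 3 need a separate estimate.

**Lemma 5:** *For every transcript there are numbers $V_{A,b}\ge0$, whose average over $b$ is at most $16\alpha^2Z_A$, such that for every $A'\subseteq A$,*

$$\chi(\kappa f_{A'},\kappa t_{A,b})\le16\,\mathcal E(f_A-f_{A'})+V_{A,b}.$$

**Proof:** Write $\Delta=F_{A,b}-f_{A'}$ and $w=w_{A,b}$. Each numerator in $\chi$ is at most $\langle q_a,\Delta+w\rangle^2$. We use (2) in two cases.

If $|\langle q_a,w\rangle|\le\pi_a/4$, the denominator is at least $\pi_a/4$. The term is then at most $8(\langle q_a,\Delta\rangle^2+\langle q_a,w\rangle^2)/\pi_a$.

Otherwise $|\langle q_a,\Delta\rangle|\le\pi_a\le4|\langle q_a,w\rangle|$. The denominator is always at least $(1-\kappa)\pi_a=2\gamma\pi_a$, so the term is at most $13\langle q_a,w\rangle^2/(\gamma\pi_a)$.

Thus $\chi\le8\mathcal E(\Delta)+13\mathcal E(w)/\gamma$, and we may take

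$$V_{A,b}=16\,\mathcal E(F_{A,b}-f_A)+13\,\mathcal E(w_{A,b})/\gamma .$$

Averaging over $b$ cancels the cross terms in the first summand, leaving $16\alpha^2\sum_i\mathcal E(y_{A,i})$. Since $2^{-s}\le\gamma^3$, the second summand has average at most $13\gamma^2\sum_b\mathcal E(w_{A,b})$. $\square$

**Proof of parts 2 and 3 of Theorem 4:** Let $\sigma=\alpha^2W/m$. Since $m\ge\ell/2$ and $\ln K=\Omega(\ln\min\{\ell,1/\gamma\})$, it suffices to prove that $\sigma=\Omega(\ln(1/\delta))$ and $\sigma=\Omega(\ln K)$.

*Step 1: The confidence term.* Fix a set $A'$ of size $K-1$. Choose $j\notin A'$ and $b$ uniformly, and let $A=A'\cup\{j\}$. For each transcript, Lemma 5 and (3) show that the mean of $\chi(\kappa f_{A'},\kappa t_{A,b})$ is at most $16\alpha^2W/(m-K+1)\le32\sigma$.

Let $E_{j,b}$ be the event that this quantity is at most $320\sigma$ and that $(A,b)$ is not named. By Markov's inequality, each transcript lies in $E_{j,b}$ for at least $4/5$ of the pairs $(j,b)$. Some pair therefore has $\Pr_{\kappa f_{A'}}(E_{j,b})\ge4/5$. Lemmas 3 and 4 give $\delta\ge0.64\,e^{-320\sigma}$. As $\delta\le1/2$, it follows that

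$$\sigma\ge\frac{\ln(1/\delta)}{960}.$$

In particular $\sigma=\Omega(1)$. In proving $\sigma=\Omega(\ln K)$ we may therefore assume that $K$ exceeds a large absolute constant. We may also assume that $\sigma\le\ln K$.

*Step 2: The protocol yields a short list of addresses.* For each transcript let

$$\mathcal L=\{A:\ |A|=K,\ Z_A>1/(3200\alpha^2)\}.$$

By (3), $|\mathcal L|\le3200\,\sigma m\le3200\,m\ln K$. We claim that for every $K$-element set $A$,

$$\Pr\nolimits_{\kappa f_A}(A\in\mathcal L)\ge1/6.\tag{4}$$

Let $p=\Pr_{\kappa f_A}(A\notin\mathcal L)$. If $A\notin\mathcal L$, the average of $V_{A,b}$ is at most $1/200$. For at least $9/10$ of the strings $b$, it then holds both that $V_{A,b}\le1/10$ and that $(A,b)$ is not named. For some fixed $b$, these two conditions thus have probability at least $0.9p$ under $\kappa f_A$. Lemmas 3, 4 and 5, the last with $A'=A$, give

$$1/2\ge\delta\ge e^{-0.1}(0.9p)^2 .$$

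Hence $p<5/6$, which proves (4).

*Step 3: A short list is expensive.* For a $K$-element set $A$ and a disjoint $4$-element set $J$, let $E_{A,J}$ be the event that

- $A\in\mathcal L$,
- no member of $\mathcal L$ contains $J$, and
- $\mathcal E(f_J)\le128\sigma$.

Fix $A$ and a transcript, and choose $J$ uniformly. Since $m\ge K^3$ and $K$ is large, the second condition fails with probability at most

$$|\mathcal L|\Big(\frac K{m-K}\Big)^4\le\frac{51200\,K^4\ln K}{m^3}\le\frac14 .$$

Also $\mathcal E(f_J)\le4\alpha^2\sum_{j\in J}\mathcal E(x_j)$. By (3), the mean of this is at most $16\alpha^2W/(m-K)\le32\sigma$, so the third condition fails with probability at most $1/4$. Together with (4), this shows that the average of $\Pr_{\kappa f_A}(E_{A,J})$ over $J$ is at least $1/12$.

Now $\|f_{A\cup J}\|_\infty\le1/2$, so on $E_{A,J}$ we have $\chi(\kappa f_A,\kappa f_{A\cup J})\le256\sigma$. Lemma 4 and the convexity of the square give

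$$\mathbb E_{A,J}\,\Pr\nolimits_{\kappa f_{A\cup J}}(E_{A,J})\ge\frac{e^{-256\sigma}}{144},\tag{5}$$

where the pair $(A,J)$ is uniform.

To bound the same average from above, fix $B=A\cup J$ and a transcript. Given $B$, the set $J$ is a uniform $4$-element subset of $B$. Suppose that the transcript lies in both $E_{B\setminus J,J}$ and $E_{B\setminus J',J'}$. Then $B\setminus J'$ belongs to $\mathcal L$, and so does not contain $J$. Hence $J$ and $J'$ intersect.

A uniform $4$-element subset of $B$ meets a fixed one with probability at most $16/(K+4)$. The left side of (5) is therefore at most $16/K$. We conclude that $256\sigma\ge\ln(K/2304)$, and so $\sigma=\Omega(\ln K)$. $\square$

Returning to the parameters of [2, Theorem 7], we obtain the optimal form of that theorem in the Interactive PAC model.

**Corollary 2:** *Let $\varepsilon\le1/250$, $\delta\le1/2$ and $\ell\ge8\log_2(4/\varepsilon)$. Over all known distributions and all classes that are $(\varepsilon/2,\varepsilon/4)$-learnable in $\ell$ queries, the worst-case number of Interactive PAC rounds needed for accuracy $\varepsilon$ and confidence $1-\delta$ is*

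$$\Theta\left(\frac{\ell}{\varepsilon^2}\,\log\frac{\min\{\ell,1/\varepsilon\}}{\delta}\right).$$

*The same bound holds if both the LBD student and the protocol must be proper, and it holds for arbitrary one-bit protocols. For $\rho$-private protocols it is multiplied by $\rho^{-2}$.*

**Proof:** Take $\gamma=\varepsilon/4$. Apply Theorem 3 to a student of accuracy $\varepsilon/2$, and apply Theorem 4. $\square$

## References

[1] Acharya J., C. L. Canonne, and H. Tyagi, "Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction", *IEEE Trans. on Information Theory*, 66, 2020.

[2] Ben-David S., A. Itai, and E. Kushilevitz, "Learning by Distances", *Information and Computation*, 117, 1995. Early version in *Proc. of 3rd COLT*, pp. 232-245, 1990.

[3] Blum A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis", *Proc. of 26th STOC*, 1994.

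[4] Bshouty N. H., and V. Feldman, "On Using Extended Statistical Queries to Avoid Membership Queries", *Journal of Machine Learning Research*, 2, 2002.

[5] Castro R. M., "Adaptive Sensing Performance Lower Bounds for Sparse Signal Detection and Support Estimation", *Bernoulli*, 20, 2014.

[6] Feige U., P. Raghavan, D. Peleg, and E. Upfal, "Computing with Noisy Information", *SIAM J. on Computing*, 23, 1994.

[7] Feldman V., "A Complete Characterization of Statistical Query Learning with Applications to Evolvability", *JCSS*, 78, 2012.

[8] Feldman V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical Algorithms and a Lower Bound for Detecting Planted Cliques", *JACM*, 64, 2017.

[9] Hardt M., and G. N. Rothblum, "A Multiplicative Weights Mechanism for Privacy-Preserving Data Analysis", *Proc. of 51st FOCS*, 2010.

[10] Hoeffding W., "Probability Inequalities for Sums of Bounded Random Variables", *Journal of the American Statistical Association*, 58, 1963.

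[11] Kasiviswanathan S. P., H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What Can We Learn Privately?", *SIAM J. on Computing*, 40, 2011.

[12] Malloy M. L., and R. D. Nowak, "Sequential Testing for Sparse Recovery", *IEEE Trans. on Information Theory*, 60, 2014.

[13] Szörényi B., "Characterizing Statistical Query Learning: Simplified Notions and Proofs", *Proc. of 20th ALT*, 2009.
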